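# A Short Convergence Proof for a Semismooth Active-set Algorithm for Degenerate Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yu proved that his semismooth active-set algorithm converges superlinearly when an accumulation point is an R-regular solution and a coupling assumption on the search directions holds. We give a short proof of this theorem under the same hypotheses. One inequality, valid for both kinds of step, and one induction yield convergence of the whole sequence, eventual acceptance of the fast step and the superlinear rate. The rate is quadratic if the Jacobian is Lipschitz continuous and the regularization is of the order of the residual. Only the differentiation formulas for the Fischer-Burmeister reformulation are taken from the literature. We also show that, at an R-regular accumulation point, the coupling assumption is equivalent to eventual acceptance of the fast step, and that it cannot be dropped.**

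***Index Terms*— NCP; semismooth method; degenerate solution; active-set strategy; R-regularity; superlinear convergence**

## I. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem NCP(F) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

In terms of the Fischer-Burmeister function [2], its solutions are the zeros of the map $\Phi$ with components

$$\Phi_i(x)=\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x). \tag{2}$$

The associated merit function is $\Psi=\frac12\|\Phi\|^2$. A solution $x^*$ splits the indices into

$$\alpha=\{i\mid x_i^*>0\},\qquad \beta=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \chi=\{i\mid F_i(x^*)>0\},$$

and it is called degenerate if $\beta\ne\emptyset$.

Active-set methods estimate $\beta$ and set the corresponding variables to zero. In [3], Facchinei, Fischer and Kanzow showed how to identify active indices from an error bound. Kanzow and Qi [4] combined this technique with a fast step and a gradient-type safeguard. Related methods for complementarity problems appear in [5] and [6]. In [1], Yu replaced the gradient safeguard by a Newton-type adjustment step. His main result, [1, Theorem 20], gives fast local convergence at an R-regular accumulation point under a coupling assumption (Assumption 5 below).

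The proof in [1], which is the only one we know, has five stages:

1. It bounds the adjustment direction.
2. It obtains convergence of the whole sequence from a lemma of Moré and Sorensen [7].
3. It compares the adjustment direction with an auxiliary Levenberg-Marquardt direction.
4. It uses this comparison to exclude infinitely many adjustment steps.
5. It derives the rate by a separate computation for the fast step.

In this paper, these stages are replaced by one inequality (Lemma 6) and one induction (Theorem 7). The idea is to test the linear systems of the algorithm against the error left by a full step. On the degenerate indices, the fast step makes this error vanish, while the adjustment step makes the residual of the normal equations vanish. The product of the two is zero in either case, so both steps obey the same estimate. No auxiliary direction, preliminary bound on the step or prior proof of convergence is needed.

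Testing an equation against the error is the usual device of energy estimates. The coupling assumption resembles the Dennis-Moré condition [8], and we absorb it in the way customary for that condition. The observation that zeroing the degenerate variables cannot increase the error is already used in [1].

Section II proves the required properties of $\Phi$, and Section III states the algorithm. Section IV covers global convergence, for completeness. Section V contains the proof of the main theorem, and Section VI examines the coupling assumption.

## II. Preliminary

Norms are Euclidean, $E$ is an identity matrix, and $\overline J$ is the complement of an index set $J$. We write $H_{\cdot J}$ for the columns of $H$ indexed by $J$. Empty blocks are omitted.

We use two consequences of the chain rule [9], [10]. First, each element $H$ of the Clarke generalized Jacobian $\partial\Phi(x)$ has the form

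$$H=\operatorname{diag}(a)+\operatorname{diag}(b)F'(x), \tag{3}$$

where $(a_i+1,b_i+1)$ equals $(x_i,F_i(x))/\|(x_i,F_i(x))\|$ if $(x_i,F_i(x))\neq0$, and lies in the closed unit disc otherwise. Second, $\Psi$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for each such $H$.

*Definition 1:* ([11]) Let $x^*$ solve (1) and put $M=F'(x^*)$. The solution is R-regular if $M_{\alpha\alpha}$ is nonsingular and $S=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$ is a P-matrix. The latter means that each $z\ne0$ has an index $i$ with $z_i(Sz)_i>0$.

For fixed $\delta>0$ and $\nu\in(0,1)$, the estimate of the degenerate set is

$$I(x)=\big\{i \;\big|\; \|(x_i,F_i(x))\|\le\min\{\delta,\|\Phi(x)\|^\nu\}\big\}. \tag{4}$$

The next facts are known [3], [6], [9], [10]. We include their proofs so that no part of the argument rests on a citation.

*Proposition 2:* Let $x^*$ be an R-regular solution. For $H\in\partial\Phi(x)$, write $e=x-x^*$ and $r=\Phi(x)-He$.

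(a) As $x\to x^*$, we have $\|r\|=o(\|e\|)$, uniformly in $H$. If $F'$ is Lipschitz continuous near $x^*$, then $\|r\|=O(\|e\|^2)$.

(b) There are $c\in(0,1]$ and a ball $N$ centered at $x^*$ such that, for all $x\in N$, $H\in\partial\Phi(x)$ and $v\in\mathbb R^n$,

$$c\|v\|\le\|Hv\|\le c^{-1}\|v\|,\qquad c\|e\|\le\|\Phi(x)\|\le c^{-1}\|e\|. \tag{5}$$

(c) The ball can be chosen so that $I(x)=\beta$ for all $x\in N$.

*Proof:* (a) The coefficients in (3) satisfy $\Phi_i(x)=a_ix_i+b_iF_i(x)$. Hence

$$r_i=\big[a_ix_i^*+b_iF_i(x^*)\big]+b_i\big[F_i(x)-F_i(x^*)-F_i'(x)e\big].$$

The last term is $o(\|e\|)$, and it is $O(\|e\|^2)$ in the Lipschitz case. The first bracket vanishes for $i\in\beta$. For $i\in\alpha$ it equals $a_ix_i^*$, where $a_i=(1+F_i(x)^2/x_i^2)^{-1/2}-1=O(\|e\|^2)$. The case $i\in\chi$ is symmetric.

(b) The matrices (3) are bounded near $x^*$. By compactness, the first pair of bounds follows if each of their limits as $x\to x^*$ is nonsingular. Such a limit is $\operatorname{diag}(a)+\operatorname{diag}(b)M$, with $(a_i,b_i)=(0,-1)$ on $\alpha$ and $(a_i,b_i)=(-1,0)$ on $\chi$. On $\beta$, the numbers $a_i,b_i$ are nonpositive and not both zero. A null vector $v$ therefore satisfies

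$$v_\chi=0,\qquad (Mv)_\alpha=0,\qquad v_i(Mv)_i\le0\quad(i\in\beta).$$

The first two relations give $(Mv)_\beta=Sv_\beta$, so the third forces $v_\beta=0$. Then $M_{\alpha\alpha}v_\alpha=0$, and $v=0$. The second pair of bounds follows from $\Phi(x)=He+r$ and (a), after decreasing $c$ and shrinking $N$.

(c) The threshold in (4) tends to zero as $x\to x^*$, which excludes every $i\notin\beta$. For $i\in\beta$, we have $\|(x_i,F_i(x))\|=O(\|e\|)=O(\|\Phi(x)\|)$. Since $\nu<1$, this is at most the threshold near $x^*$. □

## III. Description of Algorithm

Let $\rho:\mathbb R\to[0,\infty)$ be continuous and vanish only at $0$. The following is Algorithm 3.1 of [1], with tolerance zero.

**Algorithm 3.1**

*Step 0.* Choose $x^0\in\mathbb R^n$, $\lambda,\eta,\nu,\sigma\in(0,1)$ and $\delta>0$. Put $k=0$.

*Step 1.* Stop if $g_k:=\nabla\Psi(x^k)=0$.

*Step 2.* Put $I_k=I(x^k)$ and $\rho_k=\rho(\Psi(x^k))$.

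*Step 3.* Pick $H_k\in\partial\Phi(x^k)$, and let $A=(H_k)_{\cdot I_k}$ and $B=(H_k)_{\cdot\overline I_k}$. Solve

$$(B^TB+\rho_kE)\,d^k_{\overline I_k}=-B^T\Phi(x^k). \tag{6}$$

The trial direction is $d_t^k=(-x^k_{I_k},d^k_{\overline I_k})$.

*Step 4. (Fast Step)* If

$$\Psi(x^k+d_t^k)\le\eta^2\Psi(x^k), \tag{7}$$

put $d^k=d_t^k$ and $x^{k+1}=x^k+d^k$, and go to Step 7.

*Step 5. (Adjustment Step)* Solve

$$(A^TA+\rho_kE)\,d^k_{I_k}+A^TB\,d^k_{\overline I_k}=-A^T\Phi(x^k), \tag{8}$$

and put $d^k=(d^k_{I_k},d^k_{\overline I_k})$.

*Step 6.* Put $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with

$$\Psi(x^k+td^k)\le(1-\sigma t^2)\Psi(x^k). \tag{9}$$

*Step 7.* Increase $k$ by one and go to Step 1.

As in [1], we consider runs that do not stop. Then $\Psi(x^k)>0$ and $\rho_k>0$, so (6) and (8) have unique solutions.

## IV. Global Convergence

The results of this section are those of [1, Section IV], and the argument is the standard one for gradient-related directions. Section V uses only the fact that the iteration is well defined.

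*Lemma 3:* In an adjustment step,

$$g_k^Td^k\le-\rho_k\|d^k\|^2<0. \tag{10}$$

Consequently, Step 6 terminates.

*Proof:* Put $p=Ad^k_{I_k}$ and $q=Bd^k_{\overline I_k}$. By (6) and (8),

$$-g_k^Td^k=\|p\|^2+p^Tq+\|q\|^2+\rho_k\|d^k\|^2\ge\rho_k\|d^k\|^2 .$$

Also $d^k\neq0$, because $g_k\ne0$. Thus (9) holds for all small $t>0$. □

*Theorem 4:* Each accumulation point $x^*$ of $\{x^k\}$ satisfies $\nabla\Psi(x^*)=0$.

*Proof:* Suppose $\nabla\Psi(x^*)\ne0$. Then $\Psi(x^k)$ decreases to $\Psi(x^*)>0$. By (7) and (9), there are only finitely many fast steps, and $t_k\to0$.

Along a subsequence tending to $x^*$, the numbers $\rho_k$ have a positive limit and the matrices $H_k$ are bounded. There, (10) bounds $\|d^k\|$ from above, while (6) and (8) give $\|g_k\|=O(\|d^k\|)$. We may thus assume that $d^k\to d^*\ne0$ along this subsequence, and (10) gives $\nabla\Psi(x^*)^Td^*<0$.

Fix a power $t$ of $\lambda$ with $\Psi(x^*+td^*)<(1-\sigma t^2)\Psi(x^*)$. By continuity, $t_k\ge t$ for all large $k$ in the subsequence, a contradiction. □

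## V. Local Convergence

Let $x^*$ be an R-regular solution, and take $c$ and $N$ from Proposition 2. Write

$$e^k=x^k-x^*,\qquad r^k=\Phi(x^k)-H_ke^k,\qquad A_k=(H_k)_{\cdot\beta},\qquad B_k=(H_k)_{\cdot\overline\beta}.$$

Let $P_k$ be the orthogonal projector onto the range of $B_k$. The coupling assumption, [1, Assumption 17], reads as follows.

*Assumption 5:* The directions $d^k$ used by the algorithm satisfy

$$\theta_k:=\frac{\|P_kA_kd^k_\beta\|}{\|d^k\|}\to0.$$

The following lemma does not require this assumption.

*Lemma 6:* Let $x^k\in N$, and let $d$ be either the trial direction or the adjustment direction at $x^k$. Then

$$c^3\|e^k+d\|\le\|P_kA_kd_\beta\|+\|r^k\|+\rho_k\|e^k\|. \tag{11}$$

*Proof:* We have $I_k=\beta$ by Proposition 2(c). Omit the index $k$, and put

$$w=e+d,\qquad v=H^T(\Phi(x)+Hd)+\rho d.$$

Equation (6) says that $v_{\overline\beta}=B^TAd_\beta$. For the trial direction we have $w_\beta=0$, and for the adjustment direction (8) says that $v_\beta=0$. In both cases,

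$$w^Tv=(Bw_{\overline\beta})^TAd_\beta=(Bw_{\overline\beta})^TPAd_\beta .$$

Substituting $\Phi(x)+Hd=Hw+r$ and $d=w-e$ in the definition of $v$, we obtain

$$\|Hw\|^2+\rho\|w\|^2=(Bw_{\overline\beta})^TPAd_\beta-(Hw)^Tr+\rho\,w^Te .$$

By (5), the left side is at least $c^2\|w\|^2$, and the right side is at most $c^{-1}\|w\|\,(\|PAd_\beta\|+\|r\|+\rho\|e\|)$. □

We can now prove [1, Theorem 20].

*Theorem 7:* Let $x^*$ be an R-regular solution of NCP(F) and an accumulation point of the sequence $\{x^k\}$ generated by Algorithm 3.1. If Assumption 5 holds, then:

(i) $x^k\to x^*$.

(ii) The fast step is accepted for all large $k$.

(iii) The convergence is Q-superlinear. It is Q-quadratic if, in addition, $F'$ is Lipschitz continuous near $x^*$ and $\rho_k=O(\|\Phi(x^k)\|)$.

*Proof:* Put $\tau=\eta c^2<1$. By Proposition 2(a) and the continuity of $\rho$, there is a ball $U\subseteq N$ centered at $x^*$ such that

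$$\|r^k\|+\rho_k\|e^k\|\le\tfrac12c^3\tau\|e^k\|\qquad\text{whenever }x^k\in U. \tag{12}$$

Suppose that $x^k\in U$ and $\theta_k\le c^3\tau/4$, and put $w=e^k+d^k$. Since $\|d^k\|\le\|e^k\|+\|w\|$, inequalities (11) and (12) give $\|w\|\le\frac14\|w\|+\frac34\tau\|e^k\|$. That is,

$$\|e^k+d^k\|\le\tau\|e^k\|. \tag{13}$$

The trial point $x^k+d_t^k$ is $x^k+d^k$ with its $\beta$-components replaced by $x_\beta^*=0$. It is therefore also within $\tau\|e^k\|$ of $x^*$, and (5) gives

$$\|\Phi(x^k+d_t^k)\|\le c^{-1}\tau\|e^k\|\le\eta\|\Phi(x^k)\|. \tag{14}$$

This is the test (7). Hence iteration $k$ is a fast step, and (13) gives $\|e^{k+1}\|\le\tau\|e^k\|$. In particular, $x^{k+1}\in U$.

The bound on $\theta_k$ holds for all large $k$, and $x^k\in U$ for infinitely many $k$. Induction from one such large index proves (i) and (ii).

A fast step from $U$ produces $x_\beta^{k+1}=0$. Thus $d_\beta^k=-x^k_\beta=0$ for all large $k$, and (11) becomes

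$$c^3\|e^{k+1}\|\le\|r^k\|+\rho_k\|e^k\|.$$

By Proposition 2(a) and $\rho_k\to0$, the right side is $o(\|e^k\|)$. Under the additional hypotheses it is $O(\|e^k\|^2)$, by Proposition 2(a) and (5). This proves (iii). □

## VI. The Coupling Assumption

This section is not needed for Theorem 7. We first show that it suffices to impose Assumption 5 on the adjustment steps, which is where [1] uses it, and that the assumption is necessary for conclusion (ii).

*Proposition 8:* Let $x^*$ be an R-regular solution and an accumulation point of $\{x^k\}$. The following are equivalent.

(a) Assumption 5 holds.

(b) Either there are finitely many adjustment steps, or $\theta_k\to0$ along them.

(c) The fast step is accepted for all large $k$.

*Proof:* Theorem 7 shows that (a) implies (c), and (c) clearly implies (b). Assume (b), take $U$ and $\tau$ as above, and let $x^k\to x^*$ along $k\in K$.

We have seen that an iteration with $x^k\in U$ and $\theta_k\le c^3\tau/4$ is a fast step. By (b), all large $k\in K$ are therefore fast steps. For these $k$ we have $x_\beta^{k+1}=0$ and $d^k_\beta=-e_\beta^k$, so (11) gives $\|e^{k+1}\|=O(\|e^k\|)$. Thus some iterate $x^j\in U$ has $x^j_\beta=0$.

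The trial direction at $x^j$ has zero $\beta$-part, so (11) and (12) give $\|e^j+d_t^j\|\le\tau\|e^j\|$. It is accepted by (14), and again $x^{j+1}\in U$ and $x_\beta^{j+1}=0$. By induction, $\theta_k=0$ for all $k\ge j$. □

*Remark 9:* Conclusion (i) alone holds without Assumption 5, as noted in [1, Lemma 15]. Indeed, (5), (6) and (8) give a constant $C\geq1$ with $\|e^{k+1}\|\le C\|e^k\|$ whenever $x^k\in N$. Also $\|\Phi(x^k)\|$ decreases to zero. For large $k$, an iterate in $N$ satisfies $\|e^k\|\le\|\Phi(x^k)\|/c$, which is so small that its successor lies in $N$. Hence the sequence eventually stays in $N$, and $e^k\to0$.

Conclusions (ii) and (iii), however, can fail without the assumption.

*Example 10:* Let $F(x)=(x_1,\;x_1+x_2-1)^T$ and $\sigma\le1/4$, with the other parameters arbitrary. (The experiments in [1] use $\sigma=0.15$.) The solution $x^*=(0,1)^T$ has $\beta=\{1\}$, $\alpha=\{2\}$ and $M_{\alpha\alpha}=S=1$, so it is R-regular. Put

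$$\kappa=2-\sqrt2,\qquad \mu=\frac1{1+\kappa^2}.$$

Then $1/3<\kappa^2<1/2$ and $\mu<3/4$.

Use the coordinates $s=x_1$ and $y=F_2(x)$, and consider the region $0<s\le s_0$, $|y|\le s/2$. Uniformly in this region, as $s\to0$,

$$\Phi(x)=-(\kappa s,\,y)^T+o(s),\qquad A=-(\kappa,1)^T+o(1),\qquad B=-(0,1)^T+o(1).$$

Equations (6) and (8) give $d_2=-y+o(s)$ and $d_1=-\kappa^2\mu s+o(s)$.

At the trial point, $\|\Phi\|^2=s^2+o(s^2)$, whereas $\|\Phi(x)\|^2\le\frac34s^2+o(s^2)$. The fast step is therefore rejected if $s_0$ is small. The full adjustment step leads to a point $x^+$ with

$$s^+=\mu s+o(s),\qquad y^+=-\kappa^2\mu s+o(s),$$

and

$$\|\Phi(x^+)\|^2=\mu\kappa^2s^2+o(s^2)\le(\mu+o(1))\|\Phi(x)\|^2.$$

For small $s_0$, this step passes (9) with $t=1$, and $x^+$ remains in the region.

A run started in the region thus never takes a fast step. It satisfies $s_{k+1}/s_k\to\mu$ and $y_k/s_k\to-\kappa^2$. Since $e^k=(s_k,\,y_k-s_k)^T$, we get $\|e^{k+1}\|/\|e^k\|\to\mu$, and the convergence is only linear.

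## VII. Conclusion

The fast step and the adjustment step of Yu's algorithm satisfy the same error inequality near an R-regular solution. Under the coupling assumption, this inequality gives all three parts of the local convergence theorem by a single induction. At an R-regular accumulation point, the assumption holds exactly when the fast step is eventually always accepted, and a two-dimensional linear problem shows that R-regularity alone does not ensure this.
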